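\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}

\title{Two Lineages per Population Identify a Coalescent Tree Model with Mutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RoyChoudhury proved that two lineages per population identify a coalescent-based population tree when there are two alleles, no mutation, and an identifiable parametric root distribution. We remove these three restrictions. Our model has any finite number of alleles, an unknown stationary reversible mutation process under a molecular clock, a separate population size on each branch, and a nonparametric root distribution. Suppose that there are at least three populations, and that the root distribution has more support points than there are alleles. Then the distribution of one site, in two lineages per population, determines the rooted tree, the mutation matrix, all divergence times and all population sizes, up to the unit of time. No values of these parameters are exceptional. Neither the number two nor the number three can be lowered. Strong consistency of maximum likelihood on compact parameter sets follows.
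\end{abstract}

\section{Introduction}

A population tree records how a set of present-day populations arose from one ancestral population by successive splits. Its tips are the sampled populations and its root is their last common ancestor. Besides a tree-topology, it carries a divergence time at each node and a population size on each branch. The duration of a branch divided by its population size is the branch-length, which measures genetic drift.

In the model of \cite{nea98,rea08}, lineages coalesce within the branches and alleles do not mutate below the root. RoyChoudhury \cite{r14} showed that the topology and the branch-lengths of this model are identifiable from two lineages per tip, if the root distribution lies in an identifiable parametric family. Without mutation, times cannot be separated from population sizes. Mutation was added in the two-allele model of the program SNAPP \cite{bea12}, and the analogous model for DNA is the multispecies coalescent with general time reversible (GTR) substitution \cite{ck15}. We prove that a model containing all of these is identifiable, still from two lineages per tip.

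Most identifiability results for single sites under the coalescent with mutation concern the topology. Generic identifiability of the unrooted topology was proved in \cite{ck15}, and was extended to unequal population sizes and trees without a clock in \cite{lk19}. Pairwise distances recover the topology under Jukes--Cantor substitution \cite{dnr15}, and recover the rooted topology under mixtures of GTR models with a clock \cite{alr19}. Less is known about the numerical parameters. Divergence times were identified under Jukes--Cantor substitution with a common population size in \cite{klc24}; related results using $k$-mer counts within genes are in \cite{ds19}. For three populations with one lineage each, independent sites determine only some of the parameters \cite{zy21}. Split times are estimated from two lineages per population in \cite{smj21}, assuming either a constant ancestral size or an outgroup. We know of no earlier theorem that identifies all times and all branch-specific population sizes from single sites in a fixed number of lineages per population, even for the model of \cite{bea12}.

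As in \cite{r14}, the independent observations are unlinked sites. Identifiability therefore means that the parameters are determined by the joint distribution of the sampled alleles at one site.

\section{The model}
\label{sec:model}

Let $\Lambda$ be a rooted tree with $P\ge2$ labelled tips, in which every non-tip node has at least two children. The root is node $0$. Each node $x$ has an age $t_x$. Tips have age zero, and ages increase strictly towards the root. We call the branch from $x$ up to its parent $y$ branch $x$. It has a population size $\theta_x\in(0,\infty)$, and we put
$$\tau_x=(t_y-t_x)/\theta_x,\qquad q_x=e^{-\tau_x}.$$
We sample $N_z\ge1$ lineages at tip $z$. We write $N_x$ for the number sampled at or below $x$, and $N=N_0$. Going back in time, each pair of lineages in branch $x$ coalesces at rate $1/\theta_x$.

There are $k\ge2$ alleles. The vector $X_0$ of allele frequencies at the root has a distribution $G$ on the simplex. Given $X_0$, the lineages that reach the root receive independent alleles with probabilities $X_0$. We assume that $\pi=\E X_0$ has positive entries and that $G$ is not concentrated on the vertices of the simplex. Alleles then mutate down the lineages with rate matrix $Q$. Either $Q=0$, or $Q$ is irreducible and reversible with respect to $\pi$. The full parameter is $T=(\Lambda,(t_x),(\theta_x),Q,G)$.

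The case $k=2$, $Q=0$ is the model of \cite{nea98,rea08,r14}. The models of \cite{bea12,ck15} arise when $Q\neq0$ and $G$ is the equilibrium distribution of an ancestral population of constant size $\theta_0$.

We shall work with allele frequencies. For a function $f$ on the alleles and a frequency vector $X$, write $Xf=\sum_iX(i)f(i)$. Products of functions are pointwise. Starting from $X_0$, let $X$ follow a Wright--Fisher diffusion down each branch, independently after each split. This means that, on branch $x$, the processes $Xf-\int XQf\,dt$ are continuous martingales with covariation rates $\{X(fg)-Xf\,Xg\}/\theta_x$. By the moment duality between this diffusion and the coalescent (see \cite{ek93}), the sampled alleles are distributed as independent draws from the frequency vectors at the tips.

At a point of age $t$ put $Z=Xe^{tQ}$. Then $Z$ is a martingale down the tree, $\E Z=\pi$, and $Z=X$ at the tips. Per unit of branch-length, the covariation rate of $Zf$ and $Zg$ is
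\begin{equation}
Z\beta_t(f,g)-Zf\,Zg,\qquad\text{where}\quad \beta_t(f,g)=e^{-tQ}\bigl(e^{tQ}f\cdot e^{tQ}g\bigr).
\label{eq:cov}
\end{equation}
For a branch $x$ with upper node $y$, It\^o's formula gives
\begin{equation}
\E[Z_xf\,Z_xg\mid Z_y]=q_x\,Z_yf\,Z_yg+Z_yB_x(f,g),
\label{eq:two}
\end{equation}
where
$$B_x(f,g)=\int_0^{\tau_x}e^{-r}\beta_{t_x+\theta_xr}(f,g)\,dr.$$
Since $Q$ is self-adjoint in $L^2(\pi)$, we also have
\begin{equation}
\pi\beta_t(f,g)=\pi(f\cdot e^{2tQ}g).
\label{eq:pibeta}
\end{equation}

By Eq.~(\ref{eq:cov}), the generator of $Z$ multiplies a monomial of degree $n$ by $-\binom n2$ and adds terms of lower degree. Hence for each polynomial $\phi$ there is a polynomial $K_x\phi$ with $\E[\phi(Z_x)\mid Z_y]=(K_x\phi)(Z_y)$. The linear map $K_x$ is triangular with diagonal entries $q_x^{n(n-1)/2}$, so it is invertible on the polynomials of degree at most $n$. It fixes linear functions. It depends only on $(\tau_x,t_xQ,t_yQ)$, which we call the parameters of branch $x$.

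Let $G^{(N)}$ be the list of moments of $G$ of order at most $N$. This is equivalent to the distribution of the alleles of up to $N$ lineages at the root, which is what \cite{r14} calls the root distribution. Applying the maps $K_x$ from the tips upward shows that the distribution of the sample is a continuous function of
$$\xi(T)=\bigl(\Lambda,\ (\tau_x),\ (t_xQ),\ G^{(N)}\bigr).$$
So nothing beyond $\xi(T)$ can be identified. We show next that all of it can.

\section{Identifiability}

\begin{theorem}
Let $T$ and $\bar T$ be parameters of the model of Section~\ref{sec:model} that give the same distribution of sampled alleles.
\begin{enumerate}
\item[(a)] Suppose that $P\ge3$, that $N_z\ge2$ at every tip, and that the support of $G$ has more than $k$ points. Then $\xi(T)=\xi(\bar T)$.
\item[(b)] Suppose instead that $Q=\bar Q=0$. Then $\xi(T)=\xi(\bar T)$ for every $P\ge2$, every $G$ and all sample sizes, except for the lengths $\tau_z$ at tips with $N_z=1$.
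\end{enumerate}
\end{theorem}

In (a), no condition on the support of $\bar G$ is needed, and the data decide whether $Q=0$. If $Q\ne0$, fix the unit of time by $-\sum_i\pi(i)Q_{ii}=1$. Then (a) says that $Q$, all ages $t_x$ and all sizes $\theta_x$ are identifiable. Part (b) is elementary and contains the theorem of \cite{r14}.

Bars will denote quantities belonging to $\bar T$. We call a quantity \emph{shared} if it has the same value under $T$ and $\bar T$. For example, $\pi$ is shared, being the distribution of one sampled allele.

We divide the branches into two kinds. If the root has exactly two children, the two branches attached to it are \emph{root branches}. All other branches are \emph{ordinary}. We identify the topology first, then the ordinary branches, and then the root branches, which are the main difficulty. The following lemma lets us move up the tree. It inverts the pruning recursion of \cite{rea08,bea12}.

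\begin{lemma}
\label{lem:prune}
Let $\phi$ be a polynomial of degree at most $N_x$. Some function of the alleles sampled at or below $x$ has conditional expectation $\phi(Z_x)$ given $Z_x$. This function depends only on $\phi$ and on the topology and the parameters of the branches below $x$.
\end{lemma}

\begin{proof}
We may take $\phi$ to be a monomial. At a tip, use a product of allele indicators of distinct lineages. If $x$ has children $x_i$, write $\phi=\prod_i\phi_i$ with $\deg\phi_i\le N_{x_i}$. By induction there is a suitable function for $K_{x_i}^{-1}\phi_i$ at each $x_i$. These functions are independent given $Z_x$, so their product has conditional expectation $\phi(Z_x)$.
\end{proof}

Suppose that no one of the nodes $x_1,\dots,x_m$ is ancestral to another, and that the subtrees below them are shared. By the lemma, $\E\prod_i\phi_i(Z_{x_i})$ is then shared whenever $\deg\phi_i\le N_{x_i}$. In particular, once all branches are shared, so is $G^{(N)}$.

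\subsection{Identifiability of the tree-topology}

That pairs of lineages determine the topology under a clock is known \cite{dnr15,alr19}. Here is a short proof for a general root distribution.

\begin{proposition}
\label{prop:top}
The topology $\Lambda$ is shared, and part (b) of the Theorem holds.
\end{proposition}

\begin{proof}
Put $H_x=1-\E|Z_x|^2$, using the Euclidean norm. Since $Z$ is a martingale, $H_x$ is the probability that two lineages carry different alleles when their tips have most recent common ancestor (MRCA) $x$. This includes two lineages from a single tip $x$.

Let $y$ be the parent of $x$. If $Q=0$, Eq.~(\ref{eq:two}) gives $H_x=q_xH_y$, and $H_0>0$. Thus $H_x<H_y$. If $Q\ne0$, use $H_y-H_x=\E|Z_x-Z_y|^2$. Were this zero, $Z$ would be constant along the branch, and $X=X_ye^{(t_y-t)Q}$ would have positive entries for $t<t_y$. The rate (\ref{eq:cov}) would then be positive for nonconstant $f=g$, a contradiction. So again $H_x<H_y$.

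Consequently the clades containing a tip $z$ are obtained by thresholding the mismatch probabilities between $z$ and the other tips. This determines $\Lambda$.

If $Q=\bar Q=0$, then $\tau_x=\log(H_y/H_x)$ is shared unless $x$ is a tip with $N_x=1$. Such a length is not used in Lemma~\ref{lem:prune}, because $K_x$ fixes linear functions. Hence $G^{(N)}$ is shared.
\end{proof}

In the next two subsections we assume the hypotheses of part (a).

\subsection{Identifiability of ordinary branches}

As in \cite{c96,r14}, we examine a node with the help of a third tip.

\begin{proposition}
\label{prop:ord}
The parameters of every ordinary branch are shared.
\end{proposition}

\begin{proof}
First, there is an $f$ for which $(Z_0f)^2$ is not almost surely a linear function of $Z_0$. Otherwise, by polarization, the linear functions on the support of $Z_0$ would form an algebra. This algebra contains the constants and separates points, so it interpolates arbitrary values on any finite set. But its dimension is at most $k$, and the support of $Z_0=X_0e^{t_0Q}$ has more than $k$ points.

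We use induction from the tips upward. Let $x$ be an ordinary branch with upper node $y$, and suppose that $t_xQ$ and all branches below $x$ are shared. Choose a tip $z_A$ at or below $x$, and a tip $z_B$ at or below a second child of $y$. As the branch is ordinary, there is a tip $z_D$ descending from neither of these two children. For any polynomial $\phi$ of degree at most two and any $g$, the quantities
\begin{gather*}
\E[(Z_xf)^2\phi(Z_{z_D})],\\
\E[(Z_yf)^2\phi(Z_{z_D})]=\E[Z_{z_A}f\,Z_{z_B}f\,\phi(Z_{z_D})],\\
\E[Z_yg\,\phi(Z_{z_D})]=\E[Z_{z_A}g\,\phi(Z_{z_D})]
\end{gather*}
are shared. Apply Eq.~(\ref{eq:two}) under $T$ and under $\bar T$, and subtract. With the expectation taken under $T$,
\begin{equation}
\E\Bigl[\bigl\{(q_x-\bar q_x)(Z_yf)^2+Z_y(B_x-\bar B_x)(f,f)\bigr\}\,\phi(Z_{z_D})\Bigr]=0.
\label{eq:orth}
\end{equation}

Let $y'$ be the MRCA of $y$ and $z_D$. The conditional expectation of the expression in braces, given $Z_{y'}$, is a polynomial $p(Z_{y'})$ of degree at most two. The maps $K$ are invertible, so we can choose $\phi$ with $\E[\phi(Z_{z_D})\mid Z_{y'}]=p(Z_{y'})$. By conditional independence, Eq.~(\ref{eq:orth}) becomes $\E\,p(Z_{y'})^2=0$. Thus $\E[p(Z_{y'})\mid Z_0]=0$. By Eq.~(\ref{eq:two}), this last conditional expectation is a positive multiple of $(q_x-\bar q_x)(Z_0f)^2$ plus a linear function of $Z_0$. Our choice of $f$ forces $\tau_x=\bar\tau_x$.

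Eq.~(\ref{eq:orth}) is valid for every $f$. Taking $\phi=1$ now shows that $\pi B_x(f,f)$ is shared for every $f$. By Eq.~(\ref{eq:pibeta}), this is the quadratic form of the self-adjoint operator
$$e^{2t_xQ}\,\Phi\bigl((t_y-t_x)Q\bigr),\qquad\text{where}\quad \Phi(s)=\int_0^{\tau_x}e^{-r+2sr/\tau_x}\,dr.$$
The first factor is shared and invertible. The function $\Phi$ is shared and strictly increasing, so a self-adjoint operator is determined by its image under $\Phi$. Hence $(t_y-t_x)Q$ and $t_yQ$ are shared.
\end{proof}

\subsection{Identifiability of the root branches}

Suppose that the root has exactly two children, $x$ and $x'$. As $P\ge3$, we may assume that $x$ is not a tip. Then $N_x\ge4$ and $t_x>0$, and $t_xQ$ is shared by Proposition~\ref{prop:ord}. If $Q=0$, then $\bar Q=0$ and part (b) finishes the proof. Otherwise we rescale time in $\bar T$ so that $\bar Q=Q$. The ages $t_x$ and $t_{x'}$ are then shared. So are the joint moments of degree at most four in $Z_x$ and at most two in $Z_{x'}$. It remains to identify $t_0$, $\theta_x$ and $\theta_{x'}$.

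The bilinear form
$$C(f,g)=\E[Z_0f\,Z_0g]=\E[Z_xf\,Z_{x'}g]$$
is shared. Let $V_\lambda=\{f:Qf=-\lambda f\}$. Since $Z_0$ is not constant, we can fix $\lambda>0$ such that $C$ does not vanish on $V_\lambda$. Take any $f\in V_\lambda$ with $\pi(f^2)=1$ and $a:=C(f,f)>0$. As $(X_0f)^2\le X_0(f^2)$, we have
\begin{equation}
0<a\le\min(e^{-2\lambda t_0},e^{-2\lambda\bar t_0}).
\label{eq:abound}
\end{equation}
By Eqs.~(\ref{eq:two}) and (\ref{eq:pibeta}), both $(\theta_x,\tau_x)$ and $(\bar\theta_x,\bar\tau_x)$ solve
\begin{equation}
\int_0^\tau e^{-r}\bigl(e^{-2\lambda(t_x+\theta r)}-a\bigr)\,dr=\E(Z_xf)^2-a.
\label{eq:curve}
\end{equation}

\begin{lemma}
\label{lem:curve}
If $t_0=\bar t_0$, then $\theta_x$ and $\theta_{x'}$ are shared. If $t_0<\bar t_0$, then $\tau_x<\bar\tau_x$, and the two solutions of Eq.~(\ref{eq:curve}) are joined by a smooth curve of solutions $(\theta(\tau),\tau)$, $\tau_x\le\tau\le\bar\tau_x$, on which $\theta(\tau)$ is strictly increasing.
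\end{lemma}

\begin{proof}
Put $s=t_x+\theta\tau$. The left side of Eq.~(\ref{eq:curve}) is the mean of $(e^{-2\lambda t}-a)1\{t<s\}$ when $t-t_x$ is exponential with mean $\theta$. For $t_x<s\le\max(t_0,\bar t_0)$, Eq.~(\ref{eq:abound}) shows that this mean is strictly increasing in $s$ and strictly decreasing in $\theta$. The same holds for branch $x'$, which proves the first claim.

Let $t_0<\bar t_0$. Each $s\in[t_0,\bar t_0]$ then gives exactly one solution $\theta\in[\theta_x,\bar\theta_x]$, which is continuous and strictly increasing in $s$. The integrand of Eq.~(\ref{eq:curve}) is nonnegative and decreases with $\theta$, so $\tau$ also increases strictly. At fixed $\tau$ the integral has a negative $\theta$-derivative, and the implicit function theorem gives smoothness.
\end{proof}

We must rule out $t_0\ne\bar t_0$. The support condition will not be used again, so we may exchange $T$ and $\bar T$ and suppose that $t_0<\bar t_0$. Write $q=q_x$ and $\bar q=\bar q_x$, so that $\bar q<q$. There are two cases. In the first, three lineages suffice. The proof rests on a sign change of a signed measure, a device used for single populations in \cite{bs14}.

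\begin{proposition}
\label{prop:three}
If $\mathbb R1+V_\lambda$ is not closed under multiplication, then $t_0<\bar t_0$ is impossible.
\end{proposition}

\begin{proof}
By polarization, there are $f\in V_\lambda$ and $g\in V_\kappa$, with $\kappa\notin\{0,\lambda\}$, such that $\pi(f^2g)\ne0$. Perturbing $f$ within $V_\lambda$, we may also assume $C(f,f)>0$. Normalize so that $\pi(f^2)=\pi(g^2)=1$.

Let $\rho$ be the measure with density $\theta_x^{-1}e^{-(t-t_x)/\theta_x}$ on $[t_x,t_0]$, so that $B_x=\int\beta_t\,d\rho(t)$. The signed measure $\gamma=(\bar\rho-\rho)/(q-\bar q)$ has total mass one. By Lemma~\ref{lem:curve}, $\bar\theta_x>\theta_x$. The ratio of the densities of $\bar\rho$ and $\rho$ therefore starts below one and increases. So for some $t^*\le t_0$, the measure $\gamma$ is negative on $(t_x,t^*)$ and positive on $(t^*,\bar t_0)$. Put $\hat\gamma(s)=\int e^{-st}d\gamma(t)$.

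The second moments of $Z_x$ are shared, so Eq.~(\ref{eq:two}) gives $C=\int\pi\beta_t\,d\gamma(t)$. Let $f_i\in V_{\lambda_i}$ for $i=1,2,3$. By Eq.~(\ref{eq:pibeta}),
\begin{equation}
C(f_3,\varphi)=\hat\gamma(2\lambda_3)\,\pi(f_3\varphi)\quad\text{for every function }\varphi.
\label{eq:C}
\end{equation}
Next, put $M=\E[Z_0f_1\,Z_0f_2\,Z_0f_3]$. The quantity
$$\E[Z_xf_1\,Z_xf_2\,Z_{x'}f_3]=qM+C\bigl(f_3,B_x(f_1,f_2)\bigr)$$
is shared. Also, $\pi(f_3\,\beta_t(f_1,f_2))=e^{-(\lambda_1+\lambda_2-\lambda_3)t}\pi(f_1f_2f_3)$. Therefore
$$\frac{qM-\bar q\bar M}{q-\bar q}=\hat\gamma(2\lambda_3)\,\hat\gamma(\lambda_1+\lambda_2-\lambda_3)\,\pi(f_1f_2f_3).$$
The left side is symmetric in $f_1,f_2,f_3$. Compare the orders $(f,f,g)$ and $(f,g,f)$. In terms of $\psi(s)=e^{s\bar t_0}\hat\gamma(s)$, this gives
\begin{equation}
\psi(2\kappa)\,\psi(2\lambda-\kappa)=\psi(2\lambda)\,\psi(\kappa).
\label{eq:psi}
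\end{equation}
Moreover $\psi(0)=1$. Eq.~(\ref{eq:C}) and the argument for Eq.~(\ref{eq:abound}) give $0<\psi(2\lambda)\le1$ and $0\le\psi(2\kappa)\le1$.

Let $\delta=\bar t_0-t^*>0$. The measure $(t-t^*)\,d\gamma(t)$ is positive. Integrating $e^{s(\bar t_0-t)}$ and $(\bar t_0-t)e^{s(\bar t_0-t)}$ against it yields, for all real $s$,
$$\psi'<\delta\psi,\qquad \psi''<\delta\psi'.$$
By the first inequality, $\psi$ is positive to the left of any point where it is nonnegative. Hence $\psi(\kappa)>0$, and Eq.~(\ref{eq:psi}) gives $\psi(2\kappa)>0$. So $\psi>0$ on $(-\infty,2\max(\lambda,\kappa)]$, where we set $\ell=\psi'/\psi$.

By the second inequality, once $\psi'\le0$ it remains so, and from then on $\psi''<0$ and $\ell$ is strictly decreasing. Thus $\ell(s)\le0$ implies $\ell(s)<\ell(s-\kappa)$. Since $\psi(2\min(\lambda,\kappa))\le\psi(0)$, we have $\ell\le0$ between $2\lambda$ and $2\kappa$. Hence
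$$\int_{2\lambda}^{2\kappa}\{\ell(s)-\ell(s-\kappa)\}\,ds\ne0,$$
which contradicts Eq.~(\ref{eq:psi}).
\end{proof}

The second case includes all two-allele models and the Jukes--Cantor model. Here we use four lineages. We follow the curve of Lemma~\ref{lem:curve}, and show that the root moments implied by the data cannot belong to a probability distribution at both of its ends.

\begin{proposition}
\label{prop:four}
If $\mathbb R1+V_\lambda$ is closed under multiplication, then $t_0<\bar t_0$ is impossible.
\end{proposition}

\begin{proof}
The algebra $\mathbb R1+V_\lambda$ is spanned by the indicators of a partition of the alleles, and the centred indicators span $V_\lambda$. So we can choose a two-valued $f\in V_\lambda$ with $\pi f=0$, $\pi(f^2)=1$ and $a=C(f,f)>0$. After a change of sign, its values are $\zeta$ and $-1/\zeta$ with $\zeta\ge1$. Thus
$$f^2=1+bf,\qquad b=\zeta-1/\zeta\ge0.$$

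\emph{Step 1: moment equations.} Let $Y_r$ be the value of $Zf$ at branch-length $r$ above $x$, let $W=Z_0f$, and let $S(r)=e^{-\lambda(t_x+\theta r)}$ with $\theta=\theta_x$. The martingale $Y$ has mean zero, and $\E[WY_r]=a$. By Eq.~(\ref{eq:cov}), its variation rate is $S^2+bSY-Y^2$. Put
$$m_j(r)=\E Y_r^j,\qquad \nu(r)=\E[WY_r^2]/a,\qquad n(r)=\E[WY_r^3].$$
Primes denote derivatives in $r$, which runs backward in time. It\^o's formula gives
\begin{equation}
\begin{gathered}
m_2'=m_2-S^2,\qquad \nu'=\nu-bS,\qquad m_3'=3m_3-3bSm_2,\\
n'=3n-3abS\nu-3aS^2,\qquad m_4'=6m_4-6bSm_3-6S^2m_2.
\end{gathered}
\label{eq:ode}
\end{equation}
The five initial values at $r=0$ are shared, since $W$ may be replaced by $Z_{x'}f$.

For each $\tau\in[\tau_x,\bar\tau_x]$, solve the linear system (\ref{eq:ode}) on $[0,\tau]$ with these initial values and with $\theta=\theta(\tau)$. At the two ends of the curve the solutions are the true moments under $T$ and $\bar T$. In between we do not assume that they are moments. Eqs.~(\ref{eq:curve}) and (\ref{eq:abound}) give $m_2(\tau)=a\le S(\tau)^2$. Hence
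\begin{equation}
m_2(r)=e^{r-\tau}a+\int_r^\tau e^{r-s}S(s)^2\,ds\in[a,S(r)^2],\qquad 0\le r\le\tau.
\label{eq:m2}
\end{equation}

\emph{Step 2: variation along the curve.} Let $\partial$ be the derivative in $\tau$ at fixed $r$. Then $\partial S=-\eta rS$, where $\eta=\lambda\,d\theta/d\tau\ge0$. Put $h=\partial m_2$ and $g=\partial\nu$. From Eq.~(\ref{eq:ode}),
\begin{equation}
h(r)=2\eta e^r\int_0^r se^{-s}S(s)^2\,ds,\qquad g(r)=b\eta e^r\int_0^r se^{-s}S(s)\,ds.
\label{eq:hg}
\end{equation}
Both are nonnegative, and
\begin{equation}
g=\frac{bh}{2\tilde S},\qquad\text{where}\quad \tilde S(r)=\frac{\int_0^rse^{-s}S(s)^2\,ds}{\int_0^rse^{-s}S(s)\,ds}\ge S(r).
\label{eq:tilde}
\end{equation}
Define
$$w=3m_2g-\partial m_3,\quad v=\partial n-3a(h+\nu g),\quad u=\partial m_4-6(m_2h+m_3g).$$
These vanish at $r=0$. Differentiating Eq.~(\ref{eq:ode}), and using $h'=h+2\eta rS^2$ and $g'=g+b\eta rS$, we obtain
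\begin{equation}
\begin{aligned}
w'&=3w+3\{bSh-(m_2+S^2)g\},\\
v'&=3v+3a(2h+\nu g),\\
u'&=6u+12(2m_2h+m_3g)+6bSw.
\end{aligned}
\label{eq:uvw}
\end{equation}
By Eqs.~(\ref{eq:m2}) and (\ref{eq:tilde}), $bSh\ge2S^2g\ge(m_2+S^2)g$. Hence $w\ge0$.

\emph{Step 3: the conditions at the two ends.} From now on, a function written without an argument is evaluated at $r=\tau$. A dot denotes the total derivative in $\tau$, which is the sum of the $r$-derivative and $\partial$. Integrals in $\tau$ are over $[\tau_x,\bar\tau_x]$, and a bar denotes the value at $\bar\tau_x$.

Differentiating $m_2=a$ gives $h=S^2-a$. As $S$ decreases strictly along the curve, so does $h$, and $h>0$ for $\tau<\bar\tau_x$. Put $\omega=bS-g$. Eq.~(\ref{eq:tilde}) gives $g\le bS/2$, so $0\le g\le\omega$. The other total derivatives are
\begin{equation}
\begin{aligned}
\dot\nu&=\nu-\omega, & \dot m_3&=3m_3-3a\omega-w,\\
\dot n&=3n-3a^2-3a\nu\omega+v,\quad & \dot m_4&=6m_4-6a^2-6m_3\omega+u.
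\end{aligned}
\label{eq:dots}
\end{equation}
Set $R=m_3-a\nu$, $D_1=n-a^2-a\nu^2$ and $D_2=m_4-a^2-m_3^2/a$. Then
$$\dot R=3R+2a\dot\nu-w,\quad \dot D_1=3D_1+v+a\nu\dot\nu,\quad \dot D_2=6D_2+u+2m_3w/a.$$
At each end of the curve $Y_\tau=W$. There $R=0$, and $D_1$ and $D_2$ both equal $\E(W^2-\nu W-a)^2\ge0$. Call this common value $D$ at $\tau_x$ and $\bar D$ at $\bar\tau_x$. Integrating the equation for $R$ gives
\begin{equation}
2a\int e^{-3\tau}\dot\nu\,d\tau=\int e^{-3\tau}w\,d\tau\ge0.
\label{eq:third}
\end{equation}
Integrating the other two gives
\begin{equation}
\begin{aligned}
J&:=\int e^{-6\tau}\Bigl(u+\frac{2m_3w}{a}\Bigr)d\tau-\bar q^3\int e^{-3\tau}(v+a\nu\dot\nu)\,d\tau\\
&=(\bar q^6\bar D-q^6D)-\bar q^3(\bar q^3\bar D-q^3D)=q^3(\bar q^3-q^3)D\le0.
\end{aligned}
\label{eq:J}
\end{equation}
We shall show that $J>0$.

\emph{Step 4: the shape of $\nu$ along the curve.} The number $\tilde S$ is the mean of $e^{-\lambda(t_x+\sigma)}$ under the density proportional to $\sigma e^{-(\lambda+1/\theta)\sigma}$ on $[0,\theta\tau]$. As $\tau$ and $\theta$ increase, this density increases in the likelihood ratio order. So $\tilde S$ decreases. Now
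$$\omega=b\Bigl(S-\frac{S^2-a}{2\tilde S}\Bigr)$$
has nonnegative partial derivatives in $S$ and $\tilde S$, because $\sqrt a\le S\le\tilde S$. Hence $\dot\omega\le0$. By Eq.~(\ref{eq:dots}), the derivative of $e^{-\tau}\dot\nu$ is $-e^{-\tau}\dot\omega$, so $e^{-\tau}\dot\nu$ is nondecreasing.

By Eq.~(\ref{eq:third}) there is a first point $\tau^*$ at which $\dot\nu\ge0$. Before it $\dot\nu<0$, and after it $\dot\nu$ is nonnegative and nondecreasing. The minimum $\nu^*$ of $\nu$ is attained at $\tau^*$, where $\nu=\dot\nu+\omega\ge0$. Also
$$\int\dot\nu\,d\tau\ge\int e^{3(\tau^*-\tau)}\dot\nu\,d\tau\ge0,$$
so the maximum of $\nu$ is $\bar\nu$. By Eq.~(\ref{eq:dots}), $e^{-3\tau}m_3$ is nonincreasing. Along the whole curve we therefore have
\begin{equation}
0\le\nu^*\le\nu\le\bar\nu,\qquad e^{-3\tau}m_3\ge\bar q^3a\bar\nu.
\label{eq:order}
\end{equation}

Next we claim that
\begin{equation}
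(\nu-\nu^*)\dot\nu\le2\tau(h+\bar\nu g).
\label{eq:loop}
\end{equation}
For $\tau<\tau^*$ the left side is nonpositive, so let $\tau\ge\tau^*$. Under $\bar T$ we have $W\le L:=\zeta\bar S$. Expanding $\E[(L-W)(W+a/L)^2]\ge0$ under $\bar T$ gives $\bar\nu\le L-a/L$. Hence
$$\nu-bS\le\bar\nu-b\bar S\le\frac{\bar S^2-a}{\zeta\bar S}\le\sqrt{\bar S^2-a}\le\sqrt h.$$
Thus $0\le\dot\nu\le\sqrt h+g$. Since $g\le\omega=\nu-\dot\nu\le\bar\nu$, we get $\dot\nu^2\le2(h+\bar\nu g)$. Finally $\nu-\nu^*\le\tau\dot\nu$, because $\dot\nu$ is nondecreasing after $\tau^*$. This proves Eq.~(\ref{eq:loop}).

\emph{Step 5: the sign of $J$.} Fix $\tau$ and let $0\le r\le\tau$. Since $\nu(\tau)\ge0$, Eq.~(\ref{eq:ode}) gives $\nu(r)\ge0$. The function $e^{-3r}m_3(r)$ is nonincreasing in $r$. So is $e^{-3r}m_3(r)-\bar q^3a\nu(r)$, whose derivative is
$$-bS(r)\{3e^{-3r}m_2(r)-\bar q^3a\}-\bar q^3a\nu(r).$$
With Eqs.~(\ref{eq:m2}) and (\ref{eq:order}), this shows that
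\begin{equation}
e^{-3r}m_2(r)\ge\bar q^3a,\qquad e^{-3r}m_3(r)\ge\bar q^3a\max\{\nu(r),\bar\nu\}.
\label{eq:inside}
\end{equation}
Let
$$A=\int_0^\tau e^{-6r}\{2m_2(r)h(r)+m_3(r)g(r)\}\,dr.$$
Integrating Eq.~(\ref{eq:uvw}), and using $w(r)\ge0$ and Eq.~(\ref{eq:inside}), gives
$$e^{-6\tau}u\ge12A,\qquad \bar q^3e^{-3\tau}v\le3A.$$
Substituting $s=r\sigma$ in Eq.~(\ref{eq:hg}) shows that $e^{-3r}h(r)/r^2$ and $e^{-3r}g(r)/r^2$ are nonincreasing in $r$. By Eq.~(\ref{eq:inside}) again,
$$A\ge\bar q^3a\int_0^\tau e^{-3r}\{2h(r)+\bar\nu g(r)\}\,dr\ge\frac{\tau}{3}\,\bar q^3a\,e^{-3\tau}(2h+\bar\nu g).$$
Consequently
\begin{equation}
e^{-6\tau}u-\bar q^3e^{-3\tau}v\ge3\tau\,\bar q^3a\,e^{-3\tau}(2h+\bar\nu g).
\label{eq:uv}
\end{equation}
For the term in $w$, Eqs.~(\ref{eq:order}) and (\ref{eq:third}) give
\begin{equation}
\int e^{-6\tau}\frac{2m_3w}{a}\,d\tau\ge2\bar q^3\bar\nu\int e^{-3\tau}w\,d\tau\ge\bar q^3a\nu^*\int e^{-3\tau}\dot\nu\,d\tau.
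\label{eq:w}
\end{equation}
Combining Eqs.~(\ref{eq:uv}), (\ref{eq:w}) and (\ref{eq:loop}),
$$J\ge\bar q^3a\int e^{-3\tau}\bigl\{3\tau(2h+\bar\nu g)-(\nu-\nu^*)\dot\nu\bigr\}\,d\tau\ge4\bar q^3a\int\tau e^{-3\tau}h\,d\tau>0.$$
This contradicts Eq.~(\ref{eq:J}).
\end{proof}

By Propositions~\ref{prop:three} and \ref{prop:four}, $t_0=\bar t_0$. By Lemma~\ref{lem:curve}, both root branches are shared. All branches are now shared, and Lemma~\ref{lem:prune} gives $G^{(N)}=\bar G^{(N)}$. This completes the proof of the Theorem.

\section{Discussions}

The Theorem applies to the SNAPP model and to the GTR multispecies coalescent with a clock, where $G$ is the equilibrium distribution for a population size $\theta_0$. Such a $G$ has infinite support. Indeed, a continuous stationary process with finitely many values is constant, and a constant $X$ would have to be a vertex satisfying $XQ=0$. At equilibrium $\E(X_0f)^2=1/(1+2\lambda\theta_0)$ for $f\in V_\lambda$ with $\pi(f^2)=1$. So $\theta_0$ is identifiable along with all the other parameters.

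Consistency of the maximum likelihood estimator (MLE) was the aim stated in \cite{r14}. On compact parameter sets it now follows by the classical argument of \cite{w49}, with or without mutation.

\begin{corollary}
Let $T$ and the sample sizes satisfy the hypotheses of part (a). Let $\mathcal K$ be a compact set of values of $\xi$ containing $\xi(T)$, with the topology $\Lambda$ treated as a discrete coordinate. As the number of independent sites tends to infinity, any MLE over $\mathcal K$ converges almost surely to $\xi(T)$.
\end{corollary}

\begin{proof}
Let $p$ be the true distribution of a site, $\tilde p$ the empirical distribution and $\hat p$ the fitted one. Maximizing the likelihood minimizes the Kullback--Leibler divergence, so $\mathrm{KL}(\tilde p\,\|\,\hat p)\le\mathrm{KL}(\tilde p\,\|\,p)\to0$ almost surely. By Pinsker's inequality, $\hat p\to p$. By continuity, every limit point of the MLE in $\mathcal K$ gives the distribution $p$. By the Theorem it equals $\xi(T)$.
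\end{proof}

None of the three hypotheses of part (a) can be omitted. If $N_z=1$, then $\tau_z$ does not affect the data. For the other two, take $k=2$, a fixed symmetric $Q\ne0$, $f=(1,-1)$ and two lineages per tip. When $X_0f$ is symmetric about zero, the distribution at two tips is determined by the four numbers
$$\E[(Z_1f)^i(Z_2f)^j],\qquad (i,j)=(1,1),(2,0),(0,2),(2,2).$$
Let $P=2$, and let $X_0f$ range over the two-parameter family of symmetric distributions on $\{-s,0,s\}$, $0<s<1$, with three atoms. Together with $(t_0,\tau_1,\tau_2)$ this makes five parameters. A continuous map from an open set in $\mathbb R^5$ to $\mathbb R^4$ is not injective. Two parameter values with the same image must differ in $(t_0,\tau_1,\tau_2)$, by Lemma~\ref{lem:prune}. Next take a bifurcating tree with $P=3$, and let $G$ be the point mass at $(1/2,1/2)$. The tip attached to the root is then independent of the other two, so five numbers determine the distribution. They cannot identify two ages and four branch-lengths.

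Our proof uses a molecular clock, one mutation matrix for all sites, and a constant population size within each branch. It also uses the probabilities of the constant site patterns. It does not settle identifiability when only polymorphic sites are recorded, or when the mutation rate varies among sites.

\end{document}
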